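# Small Random Initialization Reverses Which Walks a Transformer Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

Walks on a circle are among the simplest sequences on which the training of a transformer can be followed in full. For a one-layer model started at zero, Shi and Cao (2025) report success on random walks and failure on deterministic ones, and they attribute the failure to an unbroken symmetry. We ask whether the success also depends on a symmetry, and prove that under gradient flow it does. Let $N$ be the sequence length and $M$ the positional embedding dimension, with $N^{3/2}\le M\ll N^2/\log^2N$. For the same model and loss, a polynomially small Gaussian initialization exchanges the two outcomes. Deterministic walks are learned perfectly, with attention on a uniformly random position. For random walks on a circle of odd length, attention collapses onto the visits to one random node, and the accuracy stays at chance for time $\exp(cN^2/M)$. For the unbiased walk we also locate the transition to success, at initialization scale $\exp(-\Theta(N/\sqrt M))$.

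## 1 Introduction

Attention lets a transformer (Vaswani et al., 2017) select tokens by their position or by their content. Markov data are a useful test of which choice training makes, because the token that should be selected is known.

Several works use such data. Nichani et al. (2024) show that attention can recover a causal graph, and Makkuva et al. (2024, 2025) describe good and bad minima for two-state chains. Shi and Cao (2025) study a walker on a circle of $K$ nodes who steps clockwise with probability $p$, and train by gradient descent from zero. Their positive theorem states that attention selects the walker's previous position when $0<p<1$. Their negative theorem shows that the accuracy remains $1/K$ when $p\in\{0,1\}$. They propose random initialization as a remedy for the second case and leave its analysis open.

Zero initialization also has a second symmetry: it treats all nodes of the circle alike. Random initialization breaks both. This suggests a question about the successful case: *how close to zero must the initialization be for a random walk to be learned?*

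For gradient flow, it must be extremely close. The table gives the accuracy for odd $K$, $N\equiv1\pmod K$, $M=\lceil N^{3/2}\rceil$ and initialization scale $\sigma$.

| | $\sigma=0$ | $\sigma=M^{-4}$ |
|---|---|---|
| deterministic walk | $1/K$ forever (as in Shi and Cao) | $1$, optimal |
| unbiased random walk | $1/2$, optimal | $1/K+o(1)$ up to time $e^{c\sqrt N}$ |

Our contributions are the following.

- We prove that for odd $K$ and every $0<p<1$, training fails when $\log(1/\sigma)=o(N/\sqrt M)$. Attention settles on a *landmark*, a single node chosen by the initialization, and almost stops the learning of positions.
- We show that this threshold has the right order. For $p=1/2$, gradient flow learns the optimal predictor once $\log(1/\sigma)\ge CN/\sqrt M$.
- We settle the deterministic case for gradient flow with small random initialization. The accuracy becomes exactly $1$, but all $N-1$ input positions are equally likely to be selected.

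We train all parameters jointly and analyze the exact population loss.

## 2 Problem Setup

**Data.** The nodes are $\mathbb Z_K$, with $K\ge3$. The walker starts at a uniform node and takes $n=N-1$ independent steps, each equal to $+1$ with probability $p$ and $-1$ otherwise. Let $\Pi$ be the transition matrix. The label $Y$ is the final node, and $x_j$ is the node $j$ steps earlier. We call $j$ the *lag*, so the parent of $Y$ has lag $1$. The input is $X=[e_{x_n},\dots,e_{x_1},0]$.

**Model.** We use the model and loss of Shi and Cao. Their sinusoidal embeddings $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^M$ are orthogonal with squared norm $m=(M+1)/2$, and we use no other property of them. Let $\tilde X$ be $X$ stacked above $[\mathbf p_1,\dots,\mathbf p_N]$, with last column $\tilde x_N$. With $\mathcal S$ denoting softmax,
$$
f=VX\,\mathcal S(\tilde X^\top W\tilde x_N),\qquad L(V,W)=-\mathbb E\log(f_Y+\epsilon).
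$$
The prediction is the index of the largest coordinate of $f$, with ties going to the smallest index.

**Training.** The entries of $V$ and $W$ start as independent $\mathcal N(0,\sigma^2)$ variables and follow the gradient flow of $L$. We write $\mathrm{Acc}(t)$ for the accuracy at time $t$.

**Content and position.** Only the blocks $W_{12}\in\mathbb R^{K\times M}$ and $W_{22}\in\mathbb R^{M\times M}$ affect $f$. They act through the *content logits* $u=W_{12}\mathbf p_N$ and the *position logits* $z_j=\mathbf p_{N-j}^\top W_{22}\mathbf p_N$, $0\le j\le n$. Token $0$ is the empty query token, for which we set $u_{x_0}=V_{yx_0}=0$. The attention on token $j$ and the total attention on node $x$ are
$$
\alpha_j=\frac{e^{z_j+u_{x_j}}}{\sum_{i=0}^ne^{z_i+u_{x_i}}},\qquad A_x=\sum_{j\ge1:\,x_j=x}\alpha_j .
$$
Thus $f=VA$.

**Conventions.** We fix $K$, $p$ and $\epsilon>0$, let $N\to\infty$, and assume throughout that
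$$
N^{3/2}\le M\le N^{O(1)},\qquad 0\le\sigma\le M^{-4}.
$$
The lower bound on $M$ is the scaling of Shi and Cao. Positive constants $c,C$ depend only on $K,p,\epsilon$ unless stated otherwise. "With high probability" means with probability $1-o(1)$ over the initialization. "Every input" means every input of positive probability.

## 3 Main Results

**Theorem 3.1.** Let $K$ be odd and $0<p<1$. Suppose that $\log(1/\sigma)=o(N/\sqrt M)$, and put $T^*=\exp(c_0N^2/M)$ for a small constant $c_0>0$. There is a uniformly distributed node $x_*$, determined by the initialization, such that with high probability:

1. The accuracy stays at chance. For all $0\le t\le T^*$,
$$|\mathrm{Acc}(t)-1/K|\le C\log N/\sqrt N.$$
2. Attention selects the landmark $x_*$. For $1\le t\le T^*$, outside a set of inputs of probability at most $e^{-cN}$,
$$A_{x_*}\ge1-C/N,\qquad \max_j\alpha_j\le C/N.$$
3. The value matrix collapses to one constant column. Uniformly for $1\le t\le T^*$,
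$$V/\|V\|_F=\mathbf 1e_{x_*}^\top/\sqrt K+o(1).$$

The hypotheses force $N^2/M\gg\log^2N$, so $T^*$ exceeds every polynomial in $N$. The next theorem shows that the same flow succeeds from a sufficiently small initialization.

**Theorem 3.2.** Let $K$ be odd and $p=1/2$. Suppose that $\sigma\le\exp(-C_0N/\sqrt M)$ for a large constant $C_0$, where $\sigma=0$ is allowed. With high probability:

1. The accuracy is optimal: $\mathrm{Acc}(t)=1/2$ for all $t\ge CN/M$.
2. As $t\to\infty$, $\alpha_1\to1$ on every input and $V/\|V\|_F\to\Pi^\top/\|\Pi\|_F$.

If $W_{12}$ is frozen at its initial value, the same conclusions hold for every $\sigma\le M^{-4}$.

For $\sigma=N^{-\Theta(1)}$, the two theorems place the critical embedding dimension at order $N^2/\log^2N$.

The landmark is attractive because the loss rewards the score of the true label and does not penalize the other scores. A long walk almost always visits $x_*$, so a single column of $V$ can raise every score at once. Take $p=1/2$ and $\|V\|_F=R$. Attending to the parent with $V\propto\Pi^\top$ gives $f_Y=R/\sqrt{2K}$, whereas the landmark gives $f_Y=R/\sqrt K$.

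The proof of Theorem 3.1 follows a race between position and content.

**Step 1.** The parent is one token among $N$, and its trace in $V$ has relative size $1/N$. Position logits therefore need time of order $N/M$ to move.

**Step 2.** A node with more attention grows a larger column of $V$, which attracts more attention. This feedback has rate of order $\sqrt M$ and saturates in time $O(\log(1/\sigma)/\sqrt M)$.

**Step 3.** After saturation, almost all attention lies on tokens with identical values, so their positions hardly affect the loss. From then on the position logits drift by only $o(1)+O((M/N^2)\log(2+t))$.

**Step 4.** A linear classifier of a roughly evenly weighted histogram cannot locate the end of a long walk. This follows from a Littlewood–Offord inequality.

## 4 Deterministic Walks with $p=0,1$

Let $N=rK+1$, as in Theorem 4.1 of Shi and Cao. At $\sigma=0$, their symmetry argument applies to the flow as well: $V$ stays proportional to $\mathbf 1\mathbf 1^\top$ and the accuracy is $1/K$.

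**Theorem 4.1.** Let $p\in\{0,1\}$, $N=rK+1$ and $\log(1/\sigma)=o(N^{1/4})$. There is a lag $j_*$, determined by the initialization and uniform on $\{1,\dots,n\}$, such that with high probability:

1. Prediction is perfect: $\mathrm{Acc}(t)=1$ for all $t\ge C\sqrt N\log(1/\sigma)/M$.
2. Attention selects one token: $\alpha_{j_*}\to1$ on every input as $t\to\infty$.
3. The value matrix performs $j_*$ steps: $V(t)/\sqrt t\to\sqrt{2/K}\,(\Pi^\top)^{j_*}$.

Every $\sigma$ allowed in Theorem 3.1 is allowed here, which gives the reversal. Item 2 agrees with an observation in Shi and Cao's experiments, where attention eventually favors an arbitrary token.

Determinism changes the outcome of the race. The $r$ tokens in a residue class of lags modulo $K$ always carry the same node, so they act as one unit. The classes compete by the same feedback as the nodes in Step 2, but at a rate of order $M/\sqrt N$, which exceeds $\sqrt M$. A class therefore wins before a landmark can form.

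## 5 Conclusion

Under gradient flow, both the success and the failure seen at zero initialization rest on symmetries, and one small perturbation reverses both.

Our results concern the small-step limit and the unnormalized log-loss. The race ends in time $o(1)$, so they do not describe gradient steps of constant size. They also do not conflict with the random-initialization experiment of Shi and Cao, which has even $K$, normalized tokens and $N/\sqrt M\approx3$. We do not treat random walks with even $K$, biased walks below the threshold initialization scale, or the constant in the threshold.

## Appendix A Additional Related Work

**Polarization and attention sinks.** The landmark is a form of attention sink (Xiao et al., 2024). Varre et al. (2026) prove order preservation and one-hot convergence for a value matrix multiplied by a free softmax vector. Up to scaling and a change of time, their reduced system is the unperturbed system in our Lemma F.1. The ordering argument there, and the use of differences of $e^{-z_j}$, have counterparts in their work. Their model has a single fixed target. Our task is to decide which of two competing groupings of tokens polarizes on sequential data, and to find the resulting accuracy.

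Chen et al. (2026) use stagewise linearization to find a transient focus on the most frequent Markov state, under cross-entropy and without positional embeddings. Our nodes are equally frequent, and the focus persists.

**Position versus content.** Cui et al. (2024) find a transition between positional and semantic minimizers in a high-dimensional attention model. Yüksel et al. (2026) use ordering arguments for position-only attention with uncorrelated inputs. Step 3 above is an instance of gradient starvation (Pezeshki et al., 2021).

## Appendix B Gradient Calculation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\operatorname{osc}$ for the largest entry minus the smallest. For a vector $u$, let $\bar u$ be its mean and $u^\circ=u-\bar u\mathbf 1$. For a matrix $U$, let $\bar U$ be the average of its rows. Put $F=f_Y+\epsilon$.

**Lemma B.1.** The flow satisfies
$$
\dot V_{yx}=\mathbb E\frac{1_{Y=y}A_x}{F},\qquad
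\dot u_x=m\,\mathbb E\frac{A_x(V_{Yx}-f_Y)}{F},\qquad
\dot z_j=m^2\,\mathbb E\frac{\alpha_j(V_{Yx_j}-f_Y)}{F}.
$$
The quantities $\sum_{j=0}^nz_j$ and $K\bar u+z_0/m$ are conserved.

*Proof.* The derivative of $f_Y$ in the logit of token $j$ is $\alpha_j(V_{Yx_j}-f_Y)$, and these derivatives sum to zero. Moreover, $\dot W_{12}=-\nabla_uL\,\mathbf p_N^\top$ and $\dot W_{22}=-\sum_j\partial_{z_j}L\,\mathbf p_{N-j}\mathbf p_N^\top$. Orthogonality gives the factors $m$ and $m^2$. ∎

Initially, $V_{yx}$, $u_x/\sqrt m$ and $z_j/m$ are independent $\mathcal N(0,\sigma^2)$ variables. With high probability, all have modulus at most $\bar\sigma=\sigma\log N$. We work on this event from now on.

**Lemma B.2.** The flow exists for all time, the entries of $V$ are nondecreasing, and $F\ge\epsilon/2$. There is a time $t_0=O(\bar\sigma)$ before which all logits are $o(1)$, and after which $V\ge0$ and $\dot z_0\le0$. In particular, $z_0\le o(1)$ and $\bar u\ge-o(1)$ at all times.

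*Proof.* While $F>0$, the entries of $V$ do not decrease, so $F\ge\epsilon-\bar\sigma$. Hence $|V|\le C(\bar\sigma+t)$ and the logits have speed at most $Cm^2|V|$. This gives global existence, and shows that the logits remain $o(1)$ for $t=O(\bar\sigma)$. During this period,
$$\dot V_{yx}\ge \frac cn\sum_{j=1}^n(\Pi^j)_{xy}\ge c',$$
because the Cesàro averages of $\Pi^j$ tend to $\mathbf 1\mathbf 1^\top/K$. So $V\ge0$ after time $O(\bar\sigma)$. The remaining claims follow from Lemma B.1. ∎

**Rotation symmetry.** For each fixed $z$, the loss is invariant under $(V_{yx},u_x)\mapsto(V_{y+1,x+1},u_{x+1})$. Let $V^\perp$ be $V$ minus its projection onto circulant matrices, and call $(V^\perp,u^\circ)$ the *transverse part* of $(V,u)$. The gradient of an invariant function has zero transverse part wherever $(V^\perp,u^\circ)=0$. Elsewhere, we can bound its transverse part by the mean value theorem on the segment from $(V,u)$ to its rotation average.

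## Appendix C Proof of Theorem 3.1

Call the position logits *flat* if $\max_{j\ge1}|z_j|\le1$. For $j\ge1$ put $w_j=e^{z_j}/\sum_{i\ge1}e^{z_i}$, and define
$$
h=\sum_{j\ge1}w_je_{x_j},\qquad a=\mathcal S(u),\qquad \beta=\frac{e^{z_0}}{\sum_{i\ge1}e^{z_i}\sum_xe^{u_x}}.
$$
Then
$$
A_x=A_x(h)=\frac{a_xh_x}{\beta+\langle a,h\rangle}.
$$
For flat logits, $w_j\asymp1/N$, and $\beta\le C/N$ by Lemma B.2. Let $h_0=\mathbf 1/K$ and $F(y,h)=\epsilon+\langle V_y,A(h)\rangle$, where $V_y$ is row $y$ of $V$. Since $\log T^*=O(\sqrt N)$, we may absorb powers of $M$ and $T^*$ into terms $e^{-cN}$.

Let $G$ be the event that, for every node $x$, at least $cN$ odd lags $j\in(n/2,n)$ satisfy $x_{j-1}=x_{j+1}=x$. For flat logits, $G$ implies that $h$ lies in the convex set $\Omega$ of probability vectors with all entries at least $c_1$, for a constant $c_1\le1/K$.

**Lemma C.1.** We have $\mathbb P(G^c)\le e^{-cN}$. For flat logits, $\mathbb E|h-h_0|^2\le C/N$, and the following holds. Suppose that $\Psi(y,x,h)$ and its first two derivatives in $h$ are bounded by $B$ on $\Omega$, and that $|\Psi(Y,x_j,h)|\le B_0$ always. Then
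$$
|\mathbb E\Psi(Y,x_j,h)-\mathbb E\Psi(Y,x_j,h_0)|\le CB/N+B_0e^{-cN}.
$$

*Proof.* Read backwards, the walk is a random walk with parameter $1-p$. Since $K$ is odd, it can reach $x$ from any node in an even number of steps, at most $2K-2$, and then step out and back. Each block of $2K$ steps starting at an even lag therefore contains a required return with conditional probability at least $\min(p,1-p)^{2K}$. A binomial comparison and the Chernoff bound give the first claim.

Aperiodicity gives $(\Pi^k)_{xy}=1/K+O(e^{-ck})$. This proves the variance bound. By the Markov property, it also gives
$$
\big|\mathbb E\big[1_{Y=y,\,x_j=x}\,(1_{x_i=x'}-1/K)\big]\big|\le C(e^{-ci}+e^{-c|i-j|}).
$$
On $G$, expand $\Psi$ to first order at $h_0$. Summing the last bound against $w_i$ shows that the linear term has expectation $O(B/N)$. The variance bound controls the remainder. The event $G^c$ contributes at most $(B_0+CB)e^{-cN}$. ∎

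The next lemma reduces item 1 of the theorem to flatness.

**Lemma C.2.** For flat logits and arbitrary $V,u$, the accuracy is $1/K+O(\log N/\sqrt N)$.

*Proof.* The prediction depends only on the signs of the $\binom K2$ linear forms $\langle\varphi,h\rangle$ with $\varphi_x=(V_{yx}-V_{y'x})a_x$. Discard the zero forms and normalize the others so that $\max_x|\varphi_x|=1$. Put $k=\lceil C\log N\rceil$ and $h'=\sum_{j>k}w_je_{x_j}$. A sign can change between $h$ and $h'$ only if $|\langle\varphi,h'\rangle|\le Ck/N$.

If $\operatorname{osc}\varphi\le1/2$, this is impossible. Otherwise, since $2$ generates $\mathbb Z_K$, some $x$ has $|\varphi_{x+1}-\varphi_{x-1}|\ge1/(2K)$. Condition on the nodes at even lags, which determine $G$. On $G$, condition also on all odd lags except the returns to $x$ counted in $G$. The remaining nodes are independent and uniform on $\{x-1,x+1\}$, because both excursions have probability $p(1-p)$.

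Thus $\langle\varphi,h'\rangle$ is a constant plus a sum of at least $cN$ independent signs, with coefficients of modulus at least $c/N$. Erdős (1945) proved that a sum of $q$ independent uniform signs, with coefficients of modulus at least $b$, lies in any given open interval of length $2b$ with probability at most $2^{-q}\binom q{\lfloor q/2\rfloor}=O(q^{-1/2})$. So a sign change has probability $O(k/\sqrt N)$.

Outside these events, the prediction agrees with a function of $(x_j)_{j>k}$. Given these nodes, the law of $Y$ is within $Ce^{-ck}\le1/N$ of uniform. ∎

We measure progress by the growth of $V$. Put
$$
\tau=\sum_{y,x}\big(V_{yx}(t)-V_{yx}(0)\big)\le\frac{2t}\epsilon,\qquad \hat\tau=\sqrt m\,\tau,\qquad \omega=1-\max_xa_x,
$$
and let $D=\max_{y,y'}|V_y-V_{y'}|$.

**Lemma C.3.** Let $t\le T^*$. Suppose that throughout $[0,t]$ the logits are flat and
$$
\min_yF(y,h_0)\ge(\epsilon+\tau)/(8K^2).\tag{1}
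$$
Then $\dot\tau\asymp1/(\epsilon+\tau)\asymp 1/F(y,h)$ for $h\in\Omega$. Moreover, $D\le C(\bar\sigma+\tau/N)$, $\bar u=o(1)$, and
$$
\max_{j\ge1}|z_j(t)|\le o(1)+\frac{Cm}{N^2}\int_0^{\hat\tau(t)}\omega\,(1+\hat\tau)\,d\hat\tau.\tag{2}
$$

*Proof.* On $\Omega$ we have $A_x(h)\asymp a_x$, and the first two derivatives of $A$ are bounded. The entries of $V$ lie in $[-\bar\sigma,\tau+\bar\sigma]$. So (1) gives $F(y,h)\asymp\epsilon+\tau$ on $\Omega$, with derivatives $O(\epsilon+\tau)$. The first claim follows from $\dot\tau=\mathbb E[(1-\alpha_0)/F]$.

Lemma C.1 gives
$$\dot V_y=\frac{A(h_0)}{KF(y,h_0)}+O(\dot\tau/N).$$
For $d=V_y-V_{y'}$, it follows that
$$
\dot d=-\frac{\langle A(h_0),d\rangle A(h_0)}{KF(y,h_0)F(y',h_0)}+O(\dot\tau/N).
$$
The first term cannot increase $|d|$. This proves the bound on $D$.

For $j\ge1$, decompose
$$
\frac{\dot z_j}{m^2}=w_j\,\mathbb E\Psi(Y,x_j,h)+\mathbb E\Big[\frac{\alpha_j}{1-\alpha_0}\cdot\frac{\alpha_0f_Y}{F}\Big],\tag{3}
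$$
where
$$
\Psi(y,x,h)=\frac{\sum_{x'}a_xa_{x'}h_{x'}(V_{yx}-V_{yx'})}{F(y,h)\,\langle a,h\rangle\,(\beta+\langle a,h\rangle)}.
$$
Since $a_xa_{x'}\le\omega$ for $x\ne x'$, Lemma C.1 applies with $B=C\omega(\tau+\bar\sigma)\dot\tau$. We may take $B_0=CNT^*$, because $w_j|\Psi(Y,x_j,h)|\le C|V|$.

At $h_0$, changing $y$ changes $\Psi$ by $O(\omega D\dot\tau)$. For fixed $y$, antisymmetry gives $\sum_x\Psi(y,x,h_0)=0$, and $x_j$ is uniform. Hence
$$
m^2w_j|\mathbb E\Psi(Y,x_j,h)|\le\frac{Cm^2}{N}\,\omega\Big(\bar\sigma+\frac\tau N\Big)\dot\tau+e^{-cN}.
$$
As $N\sqrt m\,\bar\sigma\le1$, this integrates to the right side of (2).

It remains to bound the last term of (3), and by Lemma B.2 we may start at $t_0$. On $G$ we have $\alpha_j/(1-\alpha_0)\le C/N$. So this term contributes a quantity between $0$ and $C|\dot z_0|/N+e^{-cN}$ to $\dot z_j$. Also $|\dot z_0|\le m^2(Ce^{z_0}+e^{-cN})$, which gives $e^{-z_0}\le Cm^2T^*$ and hence $|z_0|=O(\sqrt N)$. The total contribution is therefore $o(1)$. Finally, conservation of $K\bar u+z_0/m$ gives $\bar u=o(1)$. ∎

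**Proof of Theorem 3.1.** *Formation of the landmark.* Put
$$s=\sqrt m\,t/\epsilon,\qquad U=\sqrt m\,V,\qquad \sigma_*=\sqrt m\,\sigma,\qquad S=\log(1/\sigma_*).$$
Then $S=o(N/\sqrt M)=o(N^{1/4})$. For $s=O(S)$ we have $\tau=o(1)$, so (1) holds. By (2) and continuity,
$$\max_{j\ge1}|z_j|\le o(1)+CmS^2/N^2=o(1)$$
throughout this period.

In time $s$, the pair $(U,u)$ moves along the gradient, taken at the current $z$, of
$$
H=\epsilon\sqrt m\;\mathbb E\log\Big(1+\frac{\langle U_Y,A(h)\rangle}{\epsilon\sqrt m}\Big).
$$
We compare it with $H_0=\langle\bar U,\mathcal S(u)\rangle$. For bounded $u$, the vector $A$ is smooth in $(u,h,\beta)$ for all $h$ in the simplex, and it equals $\mathcal S(u)$ at $h=h_0$, $\beta=0$. Since $|U|=O(S)$ and $\mathbb E|h-h_0|=O(N^{-1/2})$, the second derivatives of $H-H_0$ in $(U,u)$ are $O(\eta_N)$, where
$$\eta_N=S/\sqrt N+S^2/\sqrt m,\qquad \eta_NS\to0.$$
Both functions are rotation invariant. So the transverse part of $\nabla(H-H_0)$ is $O(\eta_N(|U^\perp|+|u^\circ|))$.

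Use the transverse coordinates $v=\bar U^\circ$, $\theta=u^\circ$ and $\nu=U^\perp-\mathbf 1v^\top$. In these coordinates $\nabla H_0$ gives the system (9) of Appendix F, and the initial point is $\sigma_*$ times a fixed Gaussian vector. Thus Lemma F.1 applies.

Fix a small $\delta$, and recall that $\sqrt mD=o(1)$ in this period. With probability at least $1-\delta-o(1)$, we obtain a node $*=x_*$ and a time $t_1\ge t_0$ at which
$$
\hat\tau_1:=\hat\tau(t_1)\le CS,\qquad a_*\ge1-\delta,\qquad \sqrt m\,(V_{y*}-V_{yx})\ge\tfrac14\quad(\text{all }y,\ x\ne*).
$$
The node $x_*$ is uniform by symmetry.

*Persistence.* Choose a constant $\delta_1\le 1/2$ such that $1-a_*\le\delta_1$ implies $A_*\ge3/4$ on $\Omega$. Continue from $t_1$ for as long as $t\le T^*$, the logits are flat, (1) holds, and $1-a_*\le\delta_1$. We show that the last three conditions hold strictly.

On $G$ we have $A_*-A_x\ge1/2$ for $x\neq *$, so $\dot V_{y*}-\dot V_{yx}\ge c\dot\tau$. Hence
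$$\sqrt m\,(V_{y*}-V_{yx})\ge c(1+\hat\tau-\hat\tau_1).$$
In particular, $V_{y*}$ is the largest entry of row $y$, and $f_Y\le V_{Y*}$. Some entry of $V$ is at least $\tau/K^2-\bar\sigma$. The bound on $D$ then gives $V_{y*}\ge\tau/(2K^2)-o(1)$ for every $y$, so (1) is strict.

On $G$,
$$
A_*(V_{Y*}-f_Y)-A_x(V_{Yx}-f_Y)\ge A_x(V_{Y*}-V_{Yx}).
$$
For $d_x=u_*-u_x$, this gives
$$
\dot d_x\ge c\,e^{-d_x}(1+\hat\tau-\hat\tau_1)\frac{d\hat\tau}{dt}-e^{-cN}.
$$
Integrating the resulting inequality for $\exp(d_x+te^{-cN})$ yields $e^{d_x}\ge c\big(1/\delta+(\hat\tau-\hat\tau_1)^2\big)$. Therefore
$$
1-a_*\le C\min\{\delta,\ (1+\hat\tau-\hat\tau_1)^{-2}\},\tag{4}
$$
which is less than $\delta_1$ for small $\delta$. Substituting (4) in (2),
$$
\max_{j\ge1}|z_j|\le o(1)+\frac{Cm}{N^2}\big(S^2+\log(mT^*)\big)\le o(1)+Cc_0<1
$$
for small $c_0$. So all conditions hold up to $T^*$. The constants do not depend on $\delta$, which is arbitrary, so this happens with high probability. Lemma C.2 gives item 1.

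For $t\ge1$ we have $\tau\ge c$, so (4) gives $1-a_*\le C/m$. Item 2 follows on $G$. For $x\ne*$, we have $\dot V_{yx}\le C(1-a_*)\dot\tau+e^{-cN}$, so $V_{yx}=O(S/\sqrt m)=o(1)$. Together with the bound on $D$, this gives $V=(\tau/K)(\mathbf 1e_*^\top+o(1))$, which is item 3. ∎

## Appendix D Proof of Theorem 3.2

In this appendix put $s=mt/\epsilon$, $U=mV$ and $\eta_N=N^{-1/2}\log^2N$. Primes denote derivatives in $s$. For $j\ge1$, define
$$
Z=e^{z_0-\bar u}+\sum_{i\ge1}e^{z_i},\qquad w_0=\frac{e^{z_0-\bar u}}Z,\qquad w_j=\frac{e^{z_j}}Z,\qquad b_j(s)=\int_0^sw_j .
$$
We work on the maximal interval on which
$$
s\le C_2n,\quad \max_{j\ge1}b_j\le\log N,\quad \operatorname{osc}U\le\log^2N,\quad |u^\circ|\le\frac1m,\quad \min_{j\ge2}e^{-z_j}\ge c_2.\tag{5}
$$
The constants $c_2,C_2$ are chosen below. Constants in $O(\cdot)$ may depend on them, whereas $c_3,C_3,C_4$ depend only on $K$. We show that the interval ends with $b_1=\log N$.

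**Reduced equations.** Conservation of $\sum_jz_j$, Lemma B.2 and Jensen's inequality give $Z\ge n/2$ and $w_0=O(1/N)$. Also $\frac d{dt}e^{-z_0}=O(m^2)$, so $|z_0|=O(\log M)$. Hence the mean of $z_1,\dots,z_n$ is $o(1)$.

We have $|U|=O(N)$ and $\alpha_j=w_j(1+O(1/m))$. Consequently, $f_Y=V_{00}+O(\log^2N/m)$ and
$$\epsilon/F=q_0\big(1+O(\log^2N/m)\big),\qquad q_0=\frac{\epsilon}{\epsilon+V_{00}}=1+O(N^{-1/2}).$$
The factor $q_0$ does not depend on the input. Integrating Lemma B.1 and using the geometric mixing of the symmetric matrix $\Pi$, we obtain
$$
U=U_0\mathbf 1\mathbf 1^\top+\frac1K\sum_{i\ge1}b_i\Big(\Pi^i-\frac{\mathbf 1\mathbf 1^\top}K\Big)+O(\eta_N),\tag{6}
$$
where $U_0=K^{-2}\int_0^sq_0(1-w_0)\ge0$. Thus $\operatorname{osc}U=O(\log N)$, and the third condition in (5) is strict.

Let $\rho$ range over the eigenvalues $\cos(2\pi k/K)$, $1\le k<K$. Since $K$ is odd, $0<|\rho|<1$. Put
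$$
B(\rho)=\sum_{i\ge1}b_i\rho^{i+1},\qquad R_j=K^{-2}\sum_\rho\rho^{j-1}B(\rho).
$$
By (6), $\mathbb EU_{Yx_j}=U_0+R_j+O(\eta_N)$. For $i,j\ge1$, it follows that
$$
z_j'=q_0w_j\Big(R_j-\sum_{l\ge1}w_lR_l+w_0U_0+O(\eta_N)\Big),\tag{7}
$$
$$
(e^{-z_j}-e^{-z_i})'=q\,\big(R_i-R_j+O(\eta_N)\big),\qquad q=q_0/Z\le3/n.\tag{8}
$$

**Odd lags dominate larger lags.** Let $\mathcal E(s)$ be the largest positive part of $e^{-z_i}-e^{-z_j}$ over odd $i$, $j>i$, and times up to $s$. For such $i,j$, condition (5) gives $w_j-w_i\le O(\mathcal E/n)$, so $b_j-b_i\le O(\mathcal E)$. Pairing consecutive terms, with $b_{n+1}=0$,
$$
B(\rho)=\sum_{i\text{ odd}}\rho^{i+1}(b_i+\rho b_{i+1})\ge\rho^2(1-|\rho|)b_1-O(\mathcal E).
$$
For odd $i<j$, the coefficient $\rho^{i-1}(1-\rho^{j-i})$ lies in $[0,2]$. So $R_i-R_j\ge-O(\mathcal E)$. Now (8) and Grönwall's inequality give $\mathcal E=O(\eta_N)$. We conclude that
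$$
R_1-R_j\ge c_3b_1-O(\eta_N)\quad(j\ge2),\qquad |R_j|\le C_3b_1+O(\eta_N)\quad(j\ge1).
$$

**Only the parent's logit becomes large.** Put $J=\int_0^sqb_1$ and let $j\ge2$. Taking $i=1$ in (8) gives $e^{-z_j}\ge c_3J-o(1)$. At each time, some $i\ge1$ has $z_i\le o(1)$, and comparison with this $i$ gives $e^{-z_j}\ge1-2C_3J-o(1)$. Together,
$$e^{-z_j}\ge\frac{c_3}{c_3+2C_3}-o(1).$$
Let $c_2$ be half of this constant. The last condition in (5) is then strict. Moreover, $b_j=O(1)$ for $j\ge2$, and
$$1/w_1\le1+C_4ne^{-z_1}.$$

By (7), and since $w_0b_1=O(\eta_N)$,
$$
\frac{dz_1}{db_1}\ge\frac{c_3}2(1-w_1)b_1-O(\eta_N).
$$
Until $w_1$ first reaches $1/2$, this gives $z_1\ge c_3b_1^2/8-o(1)$. Afterwards $e^{z_1}\ge n/5$, because $Z\ge n/2$ and $z_1$ can decrease by only $o(1)$. Hence
$$
s=\int\frac{db_1}{w_1}\le(1+5C_4)\log N+2C_4n\int_0^\infty e^{-c_3b^2/8}\,db<C_2n
$$
for a suitable $C_2$. The first condition in (5) is strict.

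**The landmark has no time to form.** On the segment from $(V,u)$ to its rotation average, we have $|V|=o(1)$ and $\operatorname{osc}V+\alpha_0|V|=O(\log^2N/m)$. Write
$$f_Y=(1-\alpha_0)V_{00}+\sum_xA_x(V_{Yx}-V_{00}).$$
The $u$-derivatives of $\alpha_0$ are $O(\alpha_0)$. So the $(u,u)$ derivatives of $L$ are $O(\log^2N/m)$, while its $(V,V)$ and $(V,u)$ derivatives are $O(1)$.

By rotation symmetry, $\varrho=\sqrt m\,|V^\perp|+|u^\circ|$ satisfies $\dot\varrho\le C\sqrt m\,\varrho$. Since $t=O(N/m)$,
$$\varrho\le C\sqrt m\,\bar\sigma\,e^{C_5N/\sqrt M}.$$
Take $C_0=2C_5$. The geometric mean of the two assumed bounds on $\sigma$ gives $\sigma\le M^{-2}e^{-C_5N/\sqrt M}$, so $\varrho=o(1/m)$. The fourth condition in (5) is strict. If $W_{12}$ is frozen, this condition holds for every $\sigma\le M^{-4}$, and the rest of the proof is unchanged.

**Conclusion.** The interval therefore ends with $b_1=\log N$. Fix a small $\delta$. If $1-w_1\ge\delta/2$ whenever $b_1\in[\frac12\log N,\log N]$, then $z_1\ge c\delta\log^2N$ at the end. This contradicts $1/w_1\le1+C_4ne^{-z_1}$.

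So at some time $t_1\in[t_0,CN/M]$ we have $b_1\ge\frac12\log N$ and $\alpha_1\ge1-\delta$ on every input. By (6), $U$ is then a constant matrix plus $(b_1/K)\Pi+O(1)$. Lemma F.2, case (S), completes the proof. ∎

## Appendix E Proof of Theorem 4.1

By reflection, assume $p=1$, so that $x_j=Y-j$. For $k\in\mathbb Z_K$, let $I_k$ be the set of $r$ lags in $\{1,\dots,n\}$ congruent to $k$. By Lemma B.1, $\frac d{dt}e^{-z_j}$ is the same for all $j\in I_k$. Thus *the differences $e^{-z_i}-e^{-z_j}$ within a class are conserved*. They have size $O(m\bar\sigma)$.

**Reduced equations.** Put $\mu=m^2/r$ and $\gamma=\sqrt{r/m}=O(N^{-1/4})$. Define
$$
s=\frac{\sqrt\mu\,t}\epsilon,\qquad U_{yk}=\sqrt\mu\,V_{y,y-k},\qquad \vartheta_k=\log\Big(\frac1r\sum_{j\in I_k}e^{z_j}\Big).
$$
Let $\sigma_*=\sqrt\mu\,\sigma$ and $S=\log(1/\sigma_*)=o(N^{1/4})$. The flow becomes
$$U'=\nabla_UH,\qquad \vartheta_k'=\kappa_k\,\partial_{\vartheta_k}H,\qquad u'=\gamma^2\nabla_uH,$$
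where $\kappa_k=r^{-1}\sum_{j\in I_k}e^{2(z_j-\vartheta_k)}$ and
$$
H=\frac{\epsilon\sqrt\mu}K\sum_y\log\Big(1+\frac1{\epsilon\sqrt\mu}\cdot\frac{\sum_kU_{yk}e^{\vartheta_k+u_{y-k}}}{e^{z_0}/r+\sum_ke^{\vartheta_k+u_{y-k}}}\Big).
$$

Consider times $s=O(S)$ at which $\vartheta$ and $u$ are bounded. The conservation law gives $e^{z_j-\vartheta_k}=1+O(m\bar\sigma)$ for $j\in I_k$. These numbers have mean $1$, so
$$\kappa_k=1+O(m^2\bar\sigma^2)=1+O(\gamma\sigma_*).$$
Since $|U|=O(S)$ and $\sqrt\mu\ge N/2$, the function $H$ differs by $O(S^2/N)$, together with its first two derivatives, from
$$
H_1=\frac1K\sum_y\big\langle U_y,\ \mathcal S\big((\vartheta_k+u_{y-k})_k\big)\big\rangle.
$$
Adding constants to $\vartheta$ or $u$ does not change $H_1$. So the means of $\vartheta$ and $u$ move by $O(S^3/N)+o(1)=o(1)$.

**A class wins.** Set $v=\bar U^\circ$, $\theta=\vartheta^\circ$ and $\nu=(U-\mathbf 1\bar U^\top,\ u^\circ/\gamma)$, and let $\varrho=|(v,\theta,\nu)|$.

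Consider the subspace where each of $U,\vartheta,u$ has all entries equal. At its points, the gradients of $H$ and $H_1$ lie in the subspace. So the component of $\nabla(H-H_1)$ orthogonal to it is $O(\varrho S^2/N)$.

The gradient of $H_1$ is a smooth function of the centered variables. At $u^\circ=0$, its $U$ and $\vartheta$ components give (9). Since $|u^\circ|\le\gamma\varrho$, the actual value of $u$ changes these components by $O(\gamma\varrho)$. Also $(u^\circ/\gamma)'=O(\gamma\varrho)$. Hence hypothesis (b) of Lemma F.1 holds with $\eta_N=\gamma+S^2/N$, and $\eta_NS\to0$.

The entries of $U(0)$, the entries of $u(0)/\gamma$, and the class averages of $z(0)$ are independent $\mathcal N(0,\sigma_*^2)$ variables. The class averages differ from $\vartheta(0)$ by $o(\sigma_*)$. This gives hypothesis (a).

At the time provided by Lemma F.1, we have $u=o(1)$, $V\ge0$ and
$$U=\text{const}\cdot\mathbf 1\mathbf 1^\top+g\big(\mathbf 1e_*^\top+O(\delta)\big).$$
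Moreover, $e^{\vartheta_k-\vartheta_*}\le2\delta$ for $k\ne*$. Since $\bar\vartheta=o(1)$, this also gives $e^{-\vartheta_*}\le C\sqrt\delta$. So $\alpha_j\le C\sqrt\delta/r$ for every $j\notin I_*$, including $j=0$. Lemma F.2, case (D), now gives items 1 and 3 for any $j_*\in I_*$. As $\delta$ is arbitrary, they hold with high probability.

**A token wins.** Let $j_*$ maximize $z_j(0)$ over $I_*$. Lemma F.2 gives $\sum_{j\in I_*}e^{z_j}\to\infty$. For every other $j\in I_*$, conservation gives
$$e^{-z_j}\ge e^{-z_j(0)}-e^{-z_{j_*}(0)}>0$$
almost surely. So only $z_{j_*}$ tends to $+\infty$, which proves item 2. The initial data defining $*$ and $j_*$ are exchangeable across classes and within each class. Hence $j_*$ is uniform. ∎

## Appendix F Auxiliary Lemmas

The first lemma describes the escape from uniform attention. It concerns perturbations of the system
$$
v'=a^\circ/K,\qquad \theta'=a\odot(v-\langle a,v\rangle\mathbf 1),\qquad \nu'=0,\qquad\text{where }a=\mathcal S(\theta).\tag{9}
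$$
Here $\odot$ is the entrywise product, $v,\theta\in\mathbf 1^\perp\subset\mathbb R^K$, and $\nu$ has fixed dimension. Put $\lambda=K^{-3/2}$, $\xi=\theta+\sqrt Kv$ and $\varrho=|(v,\theta,\nu)|$.

**Lemma F.1.** Let $\sigma_*\to0$, $S=\log(1/\sigma_*)$ and $\eta_NS\to0$. For each $N$, let $(v,\theta,\nu)(s)$ be a random $C^1$ path. Assume:

(a) $\varrho(0)/\sigma_*$ is tight, and $\xi(0)/\sigma_*$ converges in law to a nondegenerate Gaussian on $\mathbf 1^\perp$.

(b) For each fixed $R$, with high probability, (9) holds with error at most $C_R\eta_N(\varrho+\sigma_*)$ until $s=2S/\lambda$ or $\varrho=R$.

Let $*$ be the index of the largest coordinate of $\xi(0)$. For each $\delta\in(0,1)$, with probability at least $1-\delta-o(1)$, there are $g\ge1$ and a time $s_1\in[S/(2\lambda),2S/\lambda]$ at which
$$a_*\ge1-\delta,\qquad |v-ge_*^\circ|\le\delta g,\qquad |\nu|\le\delta.$$

*Proof.* Choose $B$ so that, with probability at least $1-\delta-o(1)$, we have $\varrho(0)\le B\sigma_*$ and $\xi_*(0)$ exceeds the other coordinates by $\sigma_*/B$. Constants in this proof may depend on $B$.

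Put $\chi=(\theta+\sqrt Kv,\ \theta-\sqrt Kv,\ \nu)$ and $\psi=|\chi|+\sigma_*$. The linearization of (9) is $v'=\theta/K^2$, $\theta'=v/K$. So while $\varrho\le1$,
$$
\chi'=\Lambda\chi+O(\psi^2+\eta_N\psi),\qquad \Lambda=\operatorname{diag}(\lambda,-\lambda,0).
$$
Fix a small $\kappa>0$ and define $s_0$ by $\sigma_*e^{\lambda s_0}=\kappa$. As long as $s\le s_0$ and $\psi\le2\psi(0)e^{\lambda s}$, we have $\int_0^s(\psi+\eta_N)\le C\kappa+o(1)$. Grönwall's inequality therefore keeps this bound on $\psi$ valid up to $s_0$. Variation of constants gives
$$\chi(s_0)=e^{\Lambda s_0}\chi(0)+O(\kappa^2)+o(1).$$
Thus both $\theta(s_0)$ and $\sqrt Kv(s_0)$ equal $\kappa\xi(0)/(2\sigma_*)+O(\kappa^2)+o(1)$. For small $\kappa$, coordinate $*$ leads in both $\theta$ and $v$ by a constant $g_0>0$.

Run the exact system (9) from this point. For $x\neq *$ we have $(v_*-v_x)'=(a_*-a_x)/K$ and
$$
(\theta_*-\theta_x)'=(a_*-a_x)(v_*-\langle a,v\rangle)+a_x(v_*-v_x).
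$$
So all the leads increase, and $(e^{\theta_*-\theta_x})'\ge g_0/K$. After a further time $T\ge2$, we have $1-a_*=O(1/T)$ and $v=(T/K)e_*^\circ+O(\log T)$.

Fix $T\ge K$ so large that the first two conclusions hold with $\delta/2$ and $g=T/K$. Fix $R$ exceeding the norms of all these exact solutions on $[s_0,s_0+T]$ by at least $1$. By (b) and Grönwall's inequality, the true path stays within $o(1)$ of the exact one up to $s_1=s_0+T$. Finally, $|\nu(s_1)|=O(\sigma_*+\eta_NS)=o(1)$. ∎

The second lemma shows that a positional solution, once nearly formed, is permanent. It covers two cases:

- **(D)** $p=1$, $I=I_k$ and $\Delta=\{k\}$.
- **(S)** $p=1/2$, $K$ is odd, $I=\{1\}$ and $\Delta=\{1,-1\}$.

In both cases the tokens in $I$ carry one node $x_I$, and given the input, $Y$ is uniform on $x_I+\Delta$. Put $P_{yx}=1_{y-x\in\Delta}$, $\alpha_I=\sum_{j\in I}\alpha_j$ and $\zeta=\log\sum_{j\in I}e^{z_j}$.

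**Lemma F.2.** Let $\delta$ be a sufficiently small constant and let $N$ be large. Suppose that at time $t_1$ we have $V\ge0$ and, for some $b\in\mathbb R$ and $g>0$, on every input,
$$
\|V-b\mathbf 1\mathbf 1^\top-gP\|_{\max}\le\delta g,\qquad \alpha_I\ge1-\delta,\qquad \alpha_j\le\delta/|I|\quad(j\notin I).
$$
Then $\mathrm{Acc}(t)=1/|\Delta|$ for all $t\ge t_1$. As $t\to\infty$, we have $\alpha_I\to1$, $\zeta\to\infty$ and $V/\sqrt t\to\sqrt{2/(K|\Delta|)}\,P$. The same holds if $u$ is frozen.

*Proof.* Define
$$\phi(t)=\Big((\epsilon+b+g)^2+\frac{2(t-t_1)}{K|\Delta|}\Big)^{1/2},\qquad g(t)=\phi(t)-\epsilon-b.$$
Since $V\ge0$, we have $b\ge-\delta g$, and so $g(t)\le2\phi(t)$. Continue the flow for as long as
$$
\|V-b\mathbf 1\mathbf 1^\top-g(t)P\|_{\max}\le\sqrt\delta\,g(t),\qquad \alpha_I\ge1-2\delta,\qquad \alpha_j\le2\delta/|I|\quad(j\notin I).\tag{10}
$$

*Values.* Under (10), $F=(\epsilon+V_{Yx_I})(1+O(\delta))\in[\phi/2,2\phi]$. Hence
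$$
\dot V_{yx}=\frac{1+O(\delta)}{K|\Delta|(\epsilon+V_{yx})}\quad\text{if }P_{yx}=1,\qquad \dot V_{yx}=O(\delta/\phi)\quad\text{if }P_{yx}=0.\tag{11}
$$
Integrating the equation for $(\epsilon+V_{yx})^2$ gives $\epsilon+V_{yx}=(1+O(\delta))\phi$ when $P_{yx}=1$. Substituting back, $\dot V=\dot\phi\,(P+O(\delta))$. So the first bound in (10) improves to $C\delta g(t)$.

*Logits.* Put
$$\Gamma_j=\mathbb E\Big[\frac{V_{Yx_I}-V_{Yx_j}}F\,\Big|\,X\Big],\qquad \bar\Gamma=\sum_{j=0}^n\alpha_j\Gamma_j,\qquad Q=\mathbb E\bar\Gamma.$$
We claim that every $\Gamma_j\ge0$. For the query token, $\Gamma_0\ge g(t)/(4\phi)$. If $x_j=x_I$, then $\Gamma_j=0$. Otherwise $x_j+\Delta\ne x_I+\Delta$. The numerator is then at least $(1-2\sqrt\delta)g(t)$ with conditional probability at least $1/2$, and it is always at least $-2\sqrt\delta\,g(t)$. This proves the claim.

By Lemma B.1, $\dot z_j=m^2\mathbb E[\alpha_j(\bar\Gamma-\Gamma_j)]$, and similarly $|\dot u_x|\le2mQ$. Therefore
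$$
\dot z_j\le\frac{2\delta m^2Q}{|I|}\quad(j\notin I),\qquad
\dot\zeta=m^2\sum_{j\in I}e^{2(z_j-\zeta)}\,\mathbb E[\alpha_I\bar\Gamma]\ge\frac{m^2Q}{2|I|}.
$$
Since $m/|I|\to\infty$, on every input and for every $j\notin I$,
$$
\frac d{dt}\log\frac{\alpha_j}{\alpha_I}\le-\frac{m^2Q}{4|I|}.
$$
The other two bounds in (10) are therefore strict as well, and (10) holds forever. It gives
$$f_y=(1-\alpha_0)b+g(t)\big(P_{yx_I}+O(\sqrt\delta)\big).$$
So the prediction lies in $x_I+\Delta$, and the accuracy is $1/|\Delta|$.

*Limits.* If $\int^\infty Q\,dt$ were finite, all logits would converge, and $\alpha_0$ would be bounded below. Then $Q\ge\mathbb E[\alpha_0]\,g(t)/(4\phi)$ would be bounded below as well, a contradiction. Hence $\alpha_I\to1$ and $\zeta\to\infty$. The errors $O(\delta)$ in (11) then tend to zero, and integration gives the limit of $V/\sqrt t$. ∎
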